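\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{model}[theorem]{Model}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rowspace}{rowspace}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Minimal Weight Perturbation Formula\\
for Deep Networks and its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The formula of Evans and Tanner for the smallest single-layer weight
perturbation that produces a prescribed network output is derived from two
matrix multiplications. One projects every residual onto the optimal residual,
and the other projects every best-fitting perturbation onto the optimal
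perturbation. This gives the exact and least-squares cases together, with
uniqueness, and needs no parametrisation of the solutions, singular value
decomposition or calculus. The argument is a streamlined form of Penrose's
classical one. A small ReLU network shows that the minimum must be taken on the
chosen inverse branch, and the same proof characterises the minimisers when
this restriction is removed.
\end{abstract}

\section{Introduction}

The weights of a trained network are often altered before deployment, for
example by pruning, quantisation or low-rank approximation. It is then natural
to ask how small an alteration can produce a given change in the output.
\citet[Thm.~3.1]{ET} answer this for a single layer followed by a locally
invertible map. If $R$ is the input to the layer and $D$ is the required change
in its pre-activations, the minimal perturbation is $DR^\dagger$. When $D$
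cannot be produced exactly, the same matrix is the least-squares perturbation
of minimum norm.

Their proof describes all solutions of a linear matrix equation, expands the
norm of a general solution, and removes the cross term through a chain of trace
identities. It covers the exact case only. We prove both cases in a few lines
by multiplying an arbitrary competitor by a projector, starting from the
equations that define $R^\dagger$. We also make explicit the restriction to an
inverse branch on which their proof relies, show that the statement is false
without it, and determine when it can be dropped.

The extent of the simplification should be stated plainly. Our proof is shorter
and proves more than that of Evans and Tanner, which is the only proof of the
network statement known to us. However, the linear algebra in that statement is
a theorem of \citet{Penrose56}, whose classical proofs are already brief.
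Against the best of these our gain is a small economy of computation. We have
not found a proof that rests on a simpler idea than Penrose's. A detailed
comparison is given in App.~\ref{app:related}.

\section{Preliminaries}

All matrices are real, $\|A\|_F^2=\operatorname{tr}(AA^\top)$, and $\|A\|_2$ is
the spectral norm. The \emph{pseudoinverse} of $R$ is the unique matrix
$R^\dagger$ such that \citep{Penrose55}
\begin{equation}\label{eq:mp}
RR^\dagger R=R,\qquad R^\dagger RR^\dagger=R^\dagger,\qquad
RR^\dagger\text{ and }R^\dagger R\text{ are symmetric}.
\end{equation}
A \emph{projector} is a symmetric matrix $\Pi$ with $\Pi^2=\Pi$. If $\Pi$ is a
projector then so is $I-\Pi$. By \eqref{eq:mp}, both $RR^\dagger$ and
$I-R^\dagger R$ are projectors.

\begin{model}[Feedforward network split at one layer]\label{model}
Let $\theta=\{W_l\}_{l=1}^M$ with $W_l\in\mathbb{R}^{d_l\times d_{l-1}}$, let
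$\sigma$ act entrywise, and let the columns of $X\in\mathbb{R}^{d_0\times s}$
be the samples. Put $Z_0=X$, $Z_l=\sigma(W_lZ_{l-1})$ for $1\le l<M$, and
$h(X;\theta)=W_MZ_{M-1}$. Fix a layer $N$ and write
\[
R:=Z_{N-1},\qquad Z:=W_NR,\qquad
f(\,\cdot\,):=W_M\,\sigma(\cdots W_{N+1}\,\sigma(\,\cdot\,)\cdots),
\]
where $f$ is the identity if $N=M$. The output is $Y:=f(Z)$, and replacing
$W_N$ by $W_N+\Delta$ changes it to $f(Z+\Delta R)$.
\end{model}

In the notation of \citet{ET}, $R=h_{1:N-1}(X)$, $f=h_{N:M}$ and
$\Delta=\Delta W_N$. Our proofs do not use the internal form of the downstream
map $f$.

\begin{definition}[Branch and pre-image difference]\label{def:branch}
A \emph{branch} is a set $\mathcal U$ containing $Z$ on which $f$ is injective.
Let $f^{-1}\colon f(\mathcal U)\to\mathcal U$ be the inverse. The
\emph{pre-image difference} of a target $\tilde Y\in f(\mathcal U)$ is
\[
D:=f^{-1}(\tilde Y)-f^{-1}(Y)=f^{-1}(\tilde Y)-Z .
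\]
\end{definition}

Local invertibility at $Z$ supplies a branch that is a neighbourhood of $Z$.
The image of any right inverse of $f$ that sends $Y$ to $Z$ is also a branch.

\section{Exact Minimal Perturbation of a Single Layer}

A small example shows the mechanism. Suppose one neuron receives the input
$R=(1,1)^\top$ and its pre-activation must rise by $D=2$. Both $\Delta=(2,0)$
and $\Delta=(5,-3)$ achieve this. Multiplying by $RR^\dagger$ replaces the two
entries by their average, so it sends these and all other solutions to $(1,1)$.
Averaging cannot increase the norm, and hence $(1,1)$ is minimal.

\subsection{Problem Set-Up and Main Theorem}

Given a branch $\mathcal U$ and a target $\tilde Y\in f(\mathcal U)$, consider
\begin{equation}\label{eq:problem}
\min_\Delta\|\Delta\|_F^2\quad\text{subject to}\quad
f(Z+\Delta R)=\tilde Y,\qquad Z+\Delta R\in\mathcal U .
\end{equation}
The last condition is implicit in \citet{ET}, whose proof begins by applying
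the local inverse to the output constraint. If $f$ is injective, we may take
$\mathcal U$ to be the whole space and the condition disappears. We return to
it in Sec.~\ref{sec:general}.

\begin{theorem}[Minimal Perturbation in the $N$th Layer; Evans and Tanner]
\label{thm:main}
In the setting of Model~\ref{model} and Definition~\ref{def:branch}, let
\[
\boxed{\Delta^\ast=DR^\dagger.}
\]
\begin{enumerate}
\item \textbf{(Least squares).} The matrix $\Delta^\ast$ minimises
$\|D-\Delta R\|_F$ over all $\Delta$, and every other minimiser has strictly
larger Frobenius norm.
\item \textbf{(Feasibility).} The constraints in \eqref{eq:problem} are
equivalent to $\Delta R=D$. They can be met if and only if
$\rowspace(D)\subseteq\rowspace(R)$.
\item \textbf{(Exact solution).} When they can be met, $\Delta^\ast$ is the
unique solution of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

The theorem follows from the two identities
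\begin{align*}
(D-\Delta R)(I-R^\dagger R)&=D-\Delta^\ast R &&\text{for every }\Delta,\\
\Delta\,(RR^\dagger)&=\Delta^\ast &&\text{whenever }\Delta R=\Delta^\ast R,
\end{align*}
because a projector strictly shortens every matrix that it changes. The
complete proof, including this last fact, is in App.~\ref{app:main}. Nothing in
the intervening sections is needed for it.

\subsection{Low-Rank Structure of the Minimiser}

Since $\Delta^\ast$ is a projection of each feasible perturbation, its
minimality extends beyond the Frobenius norm. The second part of the next
result recovers the rank-$k$ formula of \citet[Thm.~A.1]{ET}. Both parts are
proved in App.~\ref{app:rank}.

\begin{corollary}[Singular Values and Rank-$k$ Targets]\label{cor:rank}
In the setting of Thm.~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $\Delta$ is feasible for \eqref{eq:problem}, then each singular value
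of $\Delta^\ast$ is at most the corresponding singular value of $\Delta$, and
$\rank\Delta^\ast=\rank D$.
\item Let $U_k\Sigma_kV_k^\top$ be a rank-$k$ truncated singular value
decomposition of $R$, with $k\le\rank R$. If $D=DV_kV_k^\top$, then
\eqref{eq:problem} is feasible and $\Delta^\ast=DV_k\Sigma_k^{-1}U_k^\top$.
\end{enumerate}
\end{corollary}

\subsection{Generalisation to Non-Invertible Downstream Maps}\label{sec:general}

Removing the branch condition gives the problem
\begin{equation}\label{eq:global}
\min_\Delta\|\Delta\|_F^2\quad\text{subject to}\quad f(Z+\Delta R)=\tilde Y,
\end{equation}
which is the one displayed in \citet[Thm.~3.1]{ET}. Local invertibility alone
does not make $\Delta^\ast$ a solution of it, since a pre-image on another
branch may be cheaper to reach. App.~\ref{app:example} gives a ReLU network for
which $\|\Delta^\ast\|_F=3$, although a perturbation of norm $2$ produces the
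same output. The correct statement compares all reachable pre-images.

\begin{corollary}[Minimal Perturbation over All Branches]\label{cor:global}
For any $f$ and $\tilde Y$, let
\[
\mathcal D:=\{E:\ f(Z+E)=\tilde Y,\ \rowspace(E)\subseteq\rowspace(R)\}.
\]
The solutions of \eqref{eq:global} are exactly the matrices $ER^\dagger$ for
which $E$ minimises $\|ER^\dagger\|_F$ over $\mathcal D$. If
\eqref{eq:problem} is feasible, then $\Delta^\ast$ is the unique solution of
\eqref{eq:global} under either of the following conditions.
\begin{enumerate}
\item \textbf{(Unique pre-image).} The target $\tilde Y$ has only one pre-image
under $f$.
\item \textbf{(Nearby target).} The branch $\mathcal U$ contains the closed
Frobenius ball of radius $\|R\|_2\|\Delta^\ast\|_F$ about $Z$.
\end{enumerate}
\end{corollary}

The proof is in App.~\ref{app:global}. Since
$\|\Delta^\ast\|_F\le\|R^\dagger\|_2\|D\|_F$, the second condition holds for
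all sufficiently small $D$ when $\mathcal U$ is a neighbourhood of $Z$.

\section{Margin--Lipschitz Bound}

For completeness we include the companion bound of \citet[Thm.~4.1]{ET}, which
allows every layer to change. For a sample $\mathbf x$ of class $t$, write
$\mathbf y=h(\mathbf x;\theta)$ and
$\hat{\mathbf y}=h(\mathbf x;\theta+\Delta\theta)$, and let
$\gamma=y_t-\max_{i\ne t}y_i$ be the margin. The parameters are regarded as one
vector.

\begin{theorem}[Margin Bound in the $\ell_p$ Norm; Evans and Tanner]
\label{thm:margin}
Let $1\le p\le\infty$ and suppose that
$\|\hat{\mathbf y}-\mathbf y\|_p\le L_\theta\|\Delta\theta\|_p$. If the
predicted classes of $\mathbf y$ and $\hat{\mathbf y}$ differ, then
$\gamma\le2^{1-1/p}L_\theta\|\Delta\theta\|_p$.
\end{theorem}

This takes one application of H\"older's inequality, as do the corresponding
bounds for input perturbations; see App.~\ref{app:margin}.

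\section{Conclusion}

We obtained the minimal weight perturbation formula, its uniqueness and its
least-squares extension by applying two projectors. Invertibility of the
downstream map serves only to select a pre-image of the target. The formula is
therefore exact on the selected branch whenever the target is reachable there.
To use it as a robustness certificate one must also account for the other
pre-images, as in Corollary~\ref{cor:global}.

\appendix

\section{Theoretical Results: Proofs and Further Details}

\subsection{Related Work}\label{app:related}

The closest argument to ours is that of \citet{Penrose56}, to whom part~1 of
Thm.~\ref{thm:main} is due; see also \citet{BG}. It splits the residual, and
then the unknown, into two pieces and uses their orthogonality to add squared
norms. We rely on the same Pythagorean principle, but compute only the piece
that is kept, by one multiplication in each case. The other standard proof
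diagonalises the problem \citep[Sec.~5.5]{GVL}, and so needs the singular value
decomposition and the orthogonal invariance of the norm.

For consistent systems, the comparison of a solution with its projection is
well known. It appears, for instance, in \citet[Sec.~2.4]{DG}, who also study
the minimality of the pseudoinverse in other norms. It is also the usual proof
of the representer theorem, whose matrix form \citep{AMP} uses the ordering of
Gram matrices behind Corollary~\ref{cor:rank}. These ideas are not ours.

For networks, \citet{FT} derive the least-norm weight change that reproduces a
change in the activity of one sample, and \citet[App.~D.1]{ZYT} prove that
formula with Lagrange multipliers. The formulation with a batch and a downstream
inverse is that of \citet{ET}. Their proof writes the solutions of $\Delta R=D$
as $DR^\dagger+Q$ with $QR=0$, places the two summands in complementary
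subspaces, and computes their Frobenius inner product. These steps presuppose
that a solution exists, and the proof below does without them.

\subsection{Single-Layer Perturbation: Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
A projector satisfies $I=\Pi\Pi^\top+(I-\Pi)(I-\Pi)^\top$. Inserting this
between $A$ and $A^\top$ and taking the trace gives
$\|A\|_F^2=\|A\Pi\|_F^2+\|A-A\Pi\|_F^2$. Thus
\begin{equation}\label{eq:short}
\|A\Pi\|_F<\|A\|_F\quad\text{unless}\quad A\Pi=A .
\end{equation}
Let $\Delta$ be arbitrary. Since $RR^\dagger R=R$,
\[
(D-\Delta R)(I-R^\dagger R)=D-DR^\dagger R=D-\Delta^\ast R .
\]
By \eqref{eq:short}, $\Delta$ has a strictly larger residual than $\Delta^\ast$
unless $\Delta R=\Delta^\ast R$. In that case, since
$R^\dagger RR^\dagger=R^\dagger$,
\[
\Delta\,(RR^\dagger)=\Delta^\ast RR^\dagger=DR^\dagger RR^\dagger=\Delta^\ast .
\]
By \eqref{eq:short} again, $\Delta$ has a strictly larger norm than
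$\Delta^\ast$ unless $\Delta=\Delta^\ast$. This proves part~1.

The constraints in \eqref{eq:problem} say that $Z+\Delta R=f^{-1}(\tilde Y)$,
that is, $\Delta R=D$. Such a $\Delta$ exists exactly when each row of $D$ is a
linear combination of the rows of $R$, which is part~2. The feasible
perturbations are then precisely the minimisers of the residual, so part~3
follows from part~1.
\end{proof}

\subsection{Low-Rank Structure: Proof of Corollary~\ref{cor:rank}}
\label{app:rank}

\begin{proof}
If $\Delta R=D$, then $\Delta^\ast=\Delta\Pi$ with $\Pi=RR^\dagger$. Hence
$\Delta\Delta^\top-\Delta^\ast(\Delta^\ast)^\top=\Delta(I-\Pi)\Delta^\top$ is
positive semidefinite. Adding a positive semidefinite matrix to a symmetric
matrix cannot decrease any of its ordered eigenvalues (Weyl's monotonicity
theorem), which gives the claim on singular values. The ranks agree because
$\Delta^\ast=DR^\dagger$ and $D=\Delta^\ast R$.

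For part~2, we have $V_k^\top=\Sigma_k^{-1}U_k^\top R$, so
$\Delta:=DV_k\Sigma_k^{-1}U_k^\top$ satisfies $\Delta R=DV_kV_k^\top=D$. Also
$U_k=RV_k\Sigma_k^{-1}$ gives $\Pi U_k=U_k$, and so $U_k^\top\Pi=U_k^\top$.
Therefore $\Delta^\ast=\Delta\Pi=\Delta$.
\end{proof}

\subsection{Local Invertibility and the Choice of Branch}\label{app:example}

Take $M=3$, $N=1$, $X=1\in\mathbb{R}^{1\times1}$, $\sigma(u)=u_+:=\max\{u,0\}$
and
\[
W_1=\begin{pmatrix}4\\3\end{pmatrix},\qquad
W_2=\begin{pmatrix}0&1\\1&-1\\-1&1\end{pmatrix},\qquad
W_3=\begin{pmatrix}1&0&0\\0&1&4\end{pmatrix}.
\]
Then $R=1$ and $Z=(4,3)^\top$, and for $z_1,z_2>0$,
\[
f(z)=\bigl(z_2,\ (z_1-z_2)_++4(z_2-z_1)_+\bigr)^\top .
\]
On the open neighbourhood $\mathcal U=\{z_1>z_2>0\}$ of $Z$, this is the linear
bijection $z\mapsto(z_2,z_1-z_2)^\top$ onto the open positive quadrant. The
output is $Y=(3,1)^\top$. The target $\tilde Y=(3,4)^\top$ changes the
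predicted class and has local pre-image $(7,3)^\top$. All the hypotheses of
\citet[Thm.~3.1]{ET} hold, and $\Delta^\ast=(3,0)^\top$.

However, $\Delta=(-2,0)^\top$ gives $f(Z+\Delta R)=f\bigl((2,3)^\top\bigr)
=\tilde Y$. Thus $\Delta^\ast$ does not solve \eqref{eq:global}, and the branch
condition cannot be omitted from Thm.~\ref{thm:main}. This agrees with the
remark in \citet[Sec.~3.3]{ET} that branches of non-invertible activations give
upper bounds.

\subsection{Non-Invertible Downstream Maps: Proof of
Corollary~\ref{cor:global}}\label{app:global}

\begin{proof}
The feasible set of \eqref{eq:global} is the union of the non-empty sets
$\{\Delta:\Delta R=E\}$ over $E\in\mathcal D$. The proof of part~1 of
Thm.~\ref{thm:main} applies to any matrix $E$ in place of $D$, so the unique
shortest element of each such set is $ER^\dagger$. This gives the
characterisation.

Now let \eqref{eq:problem} be feasible. Under condition~1 we have
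$\mathcal D=\{D\}$, and the claim follows. Under condition~2, let $\Delta$ be
feasible for \eqref{eq:global} with $\|\Delta\|_F\le\|\Delta^\ast\|_F$. Then
$\|\Delta R\|_F\le\|R\|_2\|\Delta^\ast\|_F$, so $Z+\Delta R\in\mathcal U$.
Hence $\Delta=\Delta^\ast$ by part~3 of Thm.~\ref{thm:main}.
\end{proof}

\section{Margin Bound: Proof of Theorem~\ref{thm:margin}}\label{app:margin}

The argument is the standard one for input perturbations \citep{HA,TSS,Li},
which \citet{ET} transferred to the parameters. We write it as a single chain,
with $\mathbf e_i$ denoting the standard basis vectors.

\begin{proof}
The claim is immediate if $\gamma\le0$. Otherwise $t$ is the class predicted by
$\mathbf y$, so $\hat y_w\ge\hat y_t$ for some $w\ne t$. With $1/p+1/q=1$,
H\"older's inequality gives
\[
\gamma\le y_t-y_w
\le(\mathbf e_t-\mathbf e_w)^\top(\mathbf y-\hat{\mathbf y})
\le\|\mathbf e_t-\mathbf e_w\|_q\,\|\mathbf y-\hat{\mathbf y}\|_p
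\le2^{1-1/p}L_\theta\|\Delta\theta\|_p .\qedhere
\]
\end{proof}

\end{document}
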